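# A Sharp Threshold for Adding Random Objectives to a Plateau

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random objectives are the standard illustration of why many objectives hamper a search. We determine their effect on the runtime of Global SEMO for two problems on $n$ bits: a short-path plateau function, which takes cubic expected time, and its deceptive bi-objective extension, which takes exponential time. We add $k\ge1$ objectives whose values are independent random numbers and count the evaluations until the original problem is solved. For both problems and standard bit mutation, this number is polynomial with high probability if and only if $(1+\Omega(1))\ln n\le k=O(\log n)$. Objectives that carry no information about a problem can therefore replace an exponential runtime by a polynomial one. For $k\sim c\ln n$ we find the exponent of the stretched exponential runtime when $c<1$, and the degree of the polynomial for all $c>1$ outside an explicit discrete set.

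**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**Keywords:** Helper objectives, random orders, phase transition, running time analysis

## 1. MOTIVATION

An additional objective may help or hurt an evolutionary algorithm. Brockhoff, Friedrich, Hebbinghaus, Klein, Neumann, and Zitzler [4, 5] demonstrated both effects on one function, here called PLATEAU. The (1+1) EA optimizes it in expected time $\Theta(n^3)$. With the number of ones as a second objective, Global SEMO needs expected time $O(n^2\log n)$. With the number of zeros, which gives the problem PLZM, it needs exponential time.

Both of these objectives were chosen with the plateau in mind. The evidence that [4] quotes for the harm done by many objectives is of a different kind. It is Winkler's work [17] on *random* orders, in which further objectives make more solutions incomparable. This raises a question: what happens to PLATEAU and PLZM when the added objectives are random?

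Random helper objectives have been tried in experiments. Abbass and Deb [1] used a random value as a second objective, and Tanaka et al. [16] added a randomly generated unimodal function. There are also proofs that randomness can be useful when it is drawn afresh during the run, as evaluation noise [15] or in the population update [3]. A random objective differs from these because its values are fixed, so a rejected point stays rejected. Rigorous lower bounds that use the population dynamics of Global SEMO are available for classical benchmarks [8]. We know of no runtime analysis with random additional objectives.

The static side of the question is well understood. The study of maxima among $n$ random vectors goes back to [2]. Hwang [10] and Jacobovic and Zuk [12] showed that the probability of being maximal changes from $o(1)$ to $1-o(1)$ near dimension $\ln n$. Ilienko and Jin [11] showed that the last dominated vectors disappear near dimension $2\log_2n$. These results do not determine a runtime, since the algorithm chooses its sample adaptively and may bypass a dominated point through other search points.

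We answer the question for both problems. Let $T$ be the number of evaluations until Global SEMO, given $k\ge1$ additional random objectives, has solved the original problem. With standard bit mutation, the following holds with high probability.

(i) If $k=(c+o(1))\ln n$ with $0\le c<1$, then $T=\exp(n^{1-c+c\ln c+o(1)})$. In particular, one random objective raises the runtime on PLATEAU to $\exp(n^{1+o(1)})$. For $c=1$, the runtime is still superpolynomial.

(ii) If $c>1$, then $T\le n^{\alpha(c)+o(1)}$ for an explicit function $\alpha$. Equality holds outside a discrete set of values of $c$, at which $\alpha$ jumps. For example, $\lceil2\ln n\rceil$ random objectives reduce the runtime on PLZM from exponential to $n^{8+o(1)}$.

(iii) If $k/\ln n\to\infty$, then $T$ is superpolynomial again. If also $k\le n/2400$, then $T=e^{(1+o(1))k}$.

The upper bounds also hold for the asymmetric mutation operator considered in [4], with which PLATEAU alone takes superpolynomial time [13].

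Sec. 2 collects the facts about random vectors that we need, and Sec. 3 describes the algorithms. The upper bounds are proved in Sec. 4 and the lower bounds in Sec. 5. Sec. 6 concludes.

## 2. RANDOM OBJECTIVES: FOUNDATIONS AND EFFECTS

All objectives are maximized, and vectors are compared componentwise. Let $f$ be a problem on $\{0,1\}^n$ with one or more objectives. Adding $k\ge1$ *random objectives* means passing to $(f,r)$, where the vectors $r(x)$, $x\in\{0,1\}^n$, are independent and uniform in $[0,1]^k$. They remain fixed during the run.

A vector $u'$ *covers* $u$ if $u'\ge u$. A search point $y\ne x$ covers $x$ if $r(y)\ge r(x)$. Almost surely, $y$ dominates $x$ exactly when $y$ covers $x$ and $f(y)\ge f(x)$.

Both effects described in [4] occur here. The first random objective orders the indifferent points of a plateau at random, which creates obstacles. Further ones make points incomparable, which removes the obstacles but enlarges the population. We now quantify these effects.

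The probability that a random vector covers $u$ is $v(u):=\prod_j(1-u_j)$. For uniform $u$, the variable $-\ln v(u)$ has density $y^{k-1}e^{-y}/(k-1)!$, and $\mathrm E[v^\theta]=(1+\theta)^{-k}$ for $\theta\ge0$. For $R>0$ put
$$q(R):=\Pr[v(u)\le1/R],\qquad M(R):=R\,q(R).$$
For $R\ge1$ we have $M(R)=\sum_{j<k}(\ln R)^j/j!$. Thus $q$ is non-increasing, $M$ is non-decreasing, and
$$q(R/\lambda)\le\lambda\,q(R)\qquad\text{for }\lambda\ge1.\tag{1}$$

Whenever the constant $c\ge0$ appears, we assume $k=(c+o(1))\ln n$. We set
$$I(a):=a-c-c\ln\frac ac,\qquad
\gamma=\gamma(c):=\begin{cases}1-c+c\ln c&:\ c\le2\\ c\ln2-1&:\ c\ge2,\end{cases}$$
with $I(a)=a$ and $\gamma=1$ for $c=0$. The function $\gamma$ is convex and vanishes only at $c=1$. The function $I$ increases from $0$ to $\infty$ on $[c,\infty)$.

We write *whp* for "with probability $1-o(1)$", taken over $r$ and the run. The letter $\varepsilon$ denotes an arbitrarily small positive constant, and $n$ is assumed to be large. The following estimates are of a standard kind; sharper ones for the probability of being maximal are given in [10].

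**LEMMA 1.**

*(a) $M(R)\le\theta^{-k}R^\theta$ for $R\ge1$ and $0<\theta\le1$.*

*(b) The expected volume left uncovered by $R\ge1$ independent uniform vectors is at most $2q(R)$.*

*(c) $q(n^a)=n^{-I(a)+o(1)}$ for every constant $a>c$.*

*(d) Let $c\ge1$, and let $Y$ be the volume covered by $N=n^{1+o(1)}$ independent uniform vectors. Then whp $Y\le n^{-\gamma+\varepsilon}$. If $\gamma<1$, then also whp $Y\ge n^{-\gamma-\varepsilon}$.*

**Proof.** (a) We have $\theta^kM(R)\le\sum_j(\theta\ln R)^j/j!=R^\theta$.

(b) Let $Z$ be an independent exponential variable with mean 1. By (1),
$$\mathrm E[(1-v)^R]\le\mathrm E[e^{-Rv}]=\Pr[v\le Z/R]\le\mathrm E[\max\{1,Z\}]\,q(R)\le2q(R).$$

(c) For $c>0$ and any $a>0$, Stirling's formula gives
$$\Pr[a\ln n\le-\ln v\le a\ln n+1]=n^{-I(a)+o(1)}.\tag{2}$$
This is the lower bound, and (a) with $\theta=c/a$ is the upper bound. For $c=0$, use $M\ge1$ and (a) with arbitrarily small $\theta$.

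(d) We have $\mathrm E[Y]=\mathrm E[1-(1-v)^N]=\Theta(\mathrm E[\min\{1,Nv\}])$. Bounding the minimum by $(Nv)^\theta$ with $\theta=\min\{c-1,1\}$ gives $\mathrm E[Y]\le n^{-\gamma+o(1)}$. The first claim follows from Markov's inequality.

Using (2) with $a=\max\{1,c/2\}$ gives $\mathrm E[Y]\ge n^{1-a-I(a)+o(1)}=n^{-\gamma+o(1)}$. Let $Y_i$ be the volume covered without the $i$-th vector. The Efron–Stein inequality [6] states that $\operatorname{Var}Y\le\sum_i\mathrm E[(Y-Y_i)^2]$. As $Y-Y_i$ is at most the product of the coordinates of the $i$-th vector, $\operatorname{Var}Y\le N3^{-k}$.

The concave function $c\ln3-1-2\gamma(c)$ is positive at $c=1$ and at $c=2/\ln2$. It is therefore positive whenever $c\ge1$ and $\gamma<1$. Hence $\operatorname{Var}Y=o(\mathrm E[Y]^2)$, and Chebyshev's inequality gives the second claim. $\square$

## 3. ALGORITHMS

We write $|x|_1$ and $|x|_0$ for the numbers of ones and zeros of $x$, and $H$ for the Hamming distance.

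**ALGORITHM 1.** *Global SEMO*

1. *Let $P$ consist of one uniformly random point of $\{0,1\}^n$.*
2. *Repeat*
   - *Pick a uniformly random member $x\in P$.*
   - *Obtain $x'$ from $x$ by flipping the bits independently with probability $1/n$.*
   - *Unless a member dominates $x'$, remove all members that $x'$ weakly dominates and insert $x'$.*

Global SEMO$_{asy}$ instead flips each one with probability $1/(2|x|_1)$ and each zero with probability $1/(2|x|_0)$. With standard mutation, a given point at distance $d\ge1$ is produced with probability between $n^{-d}/e$ and $n^{-d}$. With either operator, this probability is at least $(2n)^{-d}/4$.

A *step* is one evaluation. We run the algorithm on $(f,r)$, and its *runtime* $T$ is the number of steps until all Pareto optima of $f$ have been evaluated. Measuring success on the original problem is usual for helper objectives [14]. It is also necessary here, since the Pareto set of $(f,r)$ contains the maximizer of $r_1$, which no search heuristic finds efficiently.

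A point is *created* when it is evaluated for the first time. Its *parent* is the member mutated in that step, and it is *accepted* if it enters $P$. The population is always the set of non-dominated points among those created, so a rejected or removed point never returns. We use two standard devices.

*Deferred decisions.* We let the algorithm run forever and may draw $r(x)$ when $x$ is created. Hence the vectors of any fixed set of points, listed in order of creation, are independent and uniform.

*Continuous time.* We let every member produce offspring according to its own Poisson process of rate 1. This leaves the distribution of the sequence of populations unchanged. In the proofs, *time* always refers to this clock. The waiting times between steps are independent exponential variables of mean 1, each divided by the current $|P|$. For $t\to\infty$ we therefore have whp:
$$\text{if }|P|\le m\text{ during the first }t\text{ steps, then they take time at least }t/(2m).\tag{3}$$

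## 4. ADDING RANDOM OBJECTIVES TO A PLATEAU

The points $z_i:=1^i0^{n-i}$, $1\le i\le n$, form the *path*. The two problems from [4] are
$$\text{PLATEAU}(x):=\begin{cases}|x|_0&:\ x\text{ is off the path}\\ n+1&:\ x=z_i,\ i<n\\ n+2&:\ x=z_n\end{cases}$$
and $\text{PLZM}(x):=(\text{PLATEAU}(x),|x|_0)$. The optimum of the first is $z_n$. The Pareto optima of the second are $0^n$, $z_1$, and $z_n$.

From now on, $f$ is either of these problems. Both have the following properties.

- **(P1)** If $x$ is off the path and $|y|_1\le|x|_1$, then $f(y)\ge f(x)$.
- **(P2)** If $y$ is off the path and $f(y)\ge f(x)$, then $x$ is off the path and $|y|_1\le|x|_1$.
- **(P3)** $f(z_i)\ge f(z_j)$ for $i<j<n$.

All results of this section hold for both mutation operators. We first bound the population size. As in static bounds on the number of maxima (cf. [7]), the idea is that uncovered vectors have a small value of $v$.

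**LEMMA 2.** *Let $t\ge n$. Whp, $|P|\le n+O(M(t)\ln^2t)$ throughout the first $t$ steps.*

**Proof.** Put $\lambda=8\ln t$. For $0\le j\le n$, let list $j$ contain the vectors of the off-path points with at most $j$ ones, in order of creation, extended by independent uniform vectors. Whp, the following holds for every list and every integer $1\le R\le t$.

- Each of the first $R$ entries that is not covered by another of them has $v\le\lambda/R$. For one entry this fails with probability at most $(1-\lambda/R)^{R-1}\le e^{-\lambda/2}$ if $R>\lambda$, and never otherwise. The union bound gives $(n+1)t^2e^{-\lambda/2}=o(1)$.
- At most $12\lambda M(t)$ of the first $2R$ entries have $v\le\lambda/R$. Their number is binomial with mean at most $2\lambda M(t)$ by (1). By a Chernoff bound this fails with probability at most $2^{-12\lambda}$, which again suffices for a union bound.

Consider any moment within the first $t$ steps. Let $R_j$ be the number of off-path points with at most $j$ ones created so far. By (P1), an off-path member with $j$ ones is covered by none of them, so it has $v\le\lambda/R_j$.

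Fix a power of two $R$. The off-path members whose $j$ satisfies $R\le R_j<2R$ have $v\le\lambda/R$ and lie among the first $2R$ entries of the list of the largest such $j$. There are at most $12\lambda M(t)$ of them. Summing over $R$ and adding the $n$ path points proves the lemma. $\square$

Call $z_i$ *safe* if $i=n$ or if no $z_j$ with $j<n$ covers it. By (P2), a safe point stays in the population from its creation until $z_n$ is found. Write the indices of the safe points in increasing order, preceded by $0$, and let $g_1,g_2,\dots$ be the consecutive differences.

**LEMMA 3.** *Given $r$, the expected time until step $T$ is $O(n\log n+\sum_i(2n)^{g_i})$.*

**Proof.** Let $j$ be the smallest number of ones of a member. For PLZM, $j$ never increases. For PLATEAU, it does not increase before a path point is created. A member with $j$ ones produces a point with $j-1$ ones at rate at least $j/(8n)$, and $0^n$ produces $z_1$ at rate at least $1/(8n)$. So after expected time $O(n\log n)$ a path point has been created, and for PLZM both $0^n$ and $z_1$ have been created.

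From then on, $P$ contains a path point by (P2). A safe point is therefore reached in expected time at most $4\max_i(2n)^{g_i}$. Moving from one safe point to the next takes expected time at most $4(2n)^{g_i}$ for the corresponding $i$. $\square$

We can now define the degree of the polynomial. For $c>1$ let
$$s(c):=2+\lfloor1/\gamma\rfloor(1-\gamma),$$
and let $\alpha(c)$ be the unique solution $\alpha>c$ of
$$\alpha-c-c\ln(\alpha/c)=s(c).$$
The proof below shows that the path can be crossed in time about $n^{s(c)}$, and that $n^a$ steps take time at least about $n^{I(a)}$. Some values follow; $\alpha(2)=8$ is exact.

| $c$ | 1.5 | 2 | 2.2 | 3 | 5 |
|---|---|---|---|---|---|
| $\alpha(c)$ | 14.98 | 8 | 7.32 | 7.91 | 10.89 |

**THEOREM 1.** *For Global SEMO and Global SEMO$_{asy}$ on PLATEAU or PLZM with $k\ge1$ random objectives, whp*

*(a) $T\le n^{\alpha(c)+\varepsilon}$ if $k=(c+o(1))\ln n$ with $c>1$;*

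*(b) $T\le\exp(n^{\gamma(c)+\varepsilon})$ if $k=(c+o(1))\ln n$ with $0\le c<1$;*

*(c) $T\le e^{(1+\varepsilon)k}$ if $k/\ln n\to\infty$.*

**Proof.** Let $Y$ be the volume covered by $r(z_1),\dots,r(z_{n-1})$. A *run* is a set of consecutive unsafe path points, not necessarily maximal. By transitivity, each point of a run is covered by some $z_j$, $j<n$, outside the run. The vectors outside the run cover volume at most $Y$. Conditioning on them shows, for $0\le y\le1$, that
$$\mathrm E\big[(\text{number of runs of length }i)\cdot\mathbf 1_{Y\le y}\big]\le ny^i.\tag{4}$$

(a) Let $b=\lfloor1/\gamma\rfloor$ and $y=n^{-\gamma+\delta}$, where $\delta>0$ is so small that $(b+1)(\gamma-\delta)>1$. By Lemma 1(d) and (4), whp there is no run of length $b+1$, and there are at most $n^{1+\delta}y^i$ runs of length $i$ for $1\le i\le b$. The bound of Lemma 3 is then
$$O\Big(\sum_{i=0}^bn^{1+\delta}y^in^{i+1}\Big)=O(n^{s(c)+(b+1)\delta}),$$
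where we used that $\gamma\le1$ if $b\ge1$. So whp step $T$ occurs by time $n^{s(c)+(b+2)\delta}$.

Let $a=\alpha(c)+\varepsilon$ and $t=n^a$. By Lemma 1(c), $M(t)=n^{a-I(a)+o(1)}$, and $a-I(a)>c>1$. By Lemma 2 and (3), whp the first $t$ steps take time at least $n^{I(a)-o(1)}$. Since $I(a)>s(c)$, a small enough $\delta$ gives $T\le t$.

(b) The region $\{v\le1/(n\ln n)\}$ has volume at least $q(n)/\ln n=n^{-\gamma+o(1)}$, because $I(1)=\gamma$. Each vector in it is covered with probability at most $1/\ln n$. Thus whp $1-Y\ge n^{-\gamma-o(1)}$. By (4), whp no run has length $\lceil n^{\gamma+\varepsilon/2}\rceil$. By Lemma 3, whp step $T$ occurs by time $\exp(n^{\gamma+2\varepsilon/3})$.

For $t=\exp(n^{\gamma+\varepsilon})$ we have $M(t)\le2^k\sqrt t$. By Lemma 2 and (3), whp the first $t$ steps take time at least $t^{1/3}$, which is longer.

(c) All path points are safe with probability at least $1-n^22^{-k}$. So whp step $T$ occurs by time $n^3$. For $t=e^{(1+\varepsilon)k}$, Lemma 1(a) with $\theta=1/(1+\varepsilon)$ gives $M(t)\le te^{-(\varepsilon-\ln(1+\varepsilon))k}$. By Lemma 2 and (3), whp the first $t$ steps take superpolynomial time. $\square$

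Without random objectives, both algorithms need exponential time on PLZM whp [4, Thm. 4]. Part (a) is therefore an exponential speed-up.

## 5. MATCHING LOWER BOUNDS

This section concerns Global SEMO with standard mutation. Let $p:=\lceil0.6n\rceil$. A point is *low* if it has at most $p$ ones. It is *high* if it has more than $p$ ones and is off the path.

**LEMMA 4.** *Whp, only low points are created up to time $n/200$.*

**Proof.** Whp the initial point has at most $0.55n$ ones; condition on this. Let $Z$ be the sum of $e^{|x|_1}$ over all created points. An offspring $x'$ of $x$ satisfies
$$\mathrm E[e^{|x'|_1}]\le e^{|x|_1}(1+(e-1)/n)^n\le6e^{|x|_1}.$$
Hence at time $\tau$ we have $\mathrm E[Z]\le e^{0.55n+6\tau}$. This equals $e^{0.58n}$ for $\tau=n/200$, and Markov's inequality applies. $\square$

With very many objectives, the population grows exponentially during this initial period.

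**THEOREM 2.** *If $k/\ln n\to\infty$, then whp Global SEMO has $T\ge\exp(\min\{(1-\varepsilon)k,\,n/2400\})$.*

**Proof.** Let $D$ be the claimed bound, rounded up. A given one of the first $D$ created points is covered by another of them with probability at most
$$\mathrm E[((D-1)v)^\varepsilon]\le e^{\varepsilon(1-\varepsilon)k}(1+\varepsilon)^{-k}\le e^{-\varepsilon^2k/2}.$$
There are $O(k)$ powers of two $m<2D$. By Markov's inequality, whp for each of them at most $m/4$ of the first $\min\{m,D\}$ points are covered in this way. Then the set $S$ of created points satisfies $|P|\ge|S|/2$ as long as $|S|\le D$.

By the edge-isoperimetric inequality [9], $S$ induces a subgraph of the hypercube of average degree at most $\log_2|S|\le n/4$. At least $n|S|/4$ edges therefore lead from $P$ out of $S$, and new points are created at rate at least $|S|/(4e)$.

While this bound holds, the time to reach $|S|=D$ is stochastically dominated by a sum of independent exponential variables with total mean at most $4e(1+\ln D)$ and total variance $O(1)$. Whp this sum is less than $n/200$. By Lemma 4, $D$ points are created before $z_n$. $\square$

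For the rest of the section, let $1\le k=O(\log n)$. The main difficulty is that off-path points are accepted too, so a lineage might walk around the unsafe path points. We show that high points die too quickly for this to help. We then take a union bound over lineages, in the spirit of Witt's family trees [18].

Let $h:=\lfloor n/\ln n\rfloor$. The points $z_{p+1},\dots,z_{p+3h}$ form the *window*, which we divide into a first, a middle, and a last third. Let $\sigma$ be the time at which the first $z_i$ with $i>p+3h$ is created.

Let $U_1,U_2,\dots$ be the vectors of the low points in order of creation. Let $U'_1,\dots,U'_h$ be those of the middle third in order of creation. We draw these two sequences and the vectors of all remaining path points before the run, and call this information $\mathcal I$. The vector of a high point is drawn at its creation.

We need one more elementary property. It follows by pairing each zero of $x$ with a different one of $x$ and exchanging the paired positions in the set of flipped bits.

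- **(P4)** If $|x|_1\ge n/2$, then at least half of the points at any given distance from $x$ have at most $|x|_1$ ones.

Put $\lambda:=\ln^2n$ and $\tau_R:=(\ln n)^7/q(R)$.

**LEMMA 5.** *Let $A\ge1$ be constant. Whp, for every power of two $R\le n^A$ with $\tau_R<\sigma$, at least $R$ low points have been created by time $\tau_R$.*

**Proof.** Let $K$ be the current number of created low points. With constant probability, a mutation flips exactly $j=\lceil A\rceil+1$ bits. At least half of the points at distance $j$ from a low point $x$ are low. This is trivial if $|x|_1<n/2$, and follows from (P4) otherwise. As long as $K\le2n^A$, each low member therefore creates new low points at rate at least some constant $\kappa>0$.

Together with Lemma 4, this shows that whp $K\ge K_0:=\lceil\kappa n/400\rceil$ before any other point is created. Since $h=o(K_0)$, whp one of $U_1,\dots,U_{K_0}$ has a larger first coordinate than all vectors of the window. By (P2), before time $\sigma$ a low point can only be dominated by low points and window points. Hence whp $P$ contains a low point at all times before $\sigma$, namely the created one with the largest value of $r_1$.

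Fix a power of two $R\le n^A$ and put $\mu:=Rq(\lambda R)\ge M(R)/\lambda$. Suppose that $\mu\ge\lambda$. By Chebyshev's inequality, at least $\mu/2$ of $U_1,\dots,U_R$ have $v\le1/(\lambda R)$, except with probability $4/\lambda$.

Call such a vector *spoiled* if it is covered by another of $U_1,\dots,U_{2R}$ or, in case $R\ge3h$, by a vector of the window. The expected number of spoiled vectors is at most $3\mu/\lambda$. So at most $\mu/4$ are spoiled, except with probability $12/\lambda$. While $R\le K<2R$ and before time $\sigma$, the unspoiled ones belong to members. For $R<3h$ this uses that $K<K_0$, so that no window point has been created.

If instead $\mu<\lambda$, then $M(R)<\lambda^2$, and we use the single low member found above. A union bound over the $O(\log n)$ values of $R$ now shows that whp, before time $\sigma$, there are at least $M(R)/(4\lambda^2)$ low members whenever $R\le K<2R$.

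The expected time during which $R\le K<2R$ and this bound holds is at most $4\lambda^2/(\kappa q(R))$. Summed over all powers of two below a given $R$, this is $O(\ln^5n)/q(R)$. By Markov's inequality, the total time exceeds $\tau_R$ with probability $O(\ln^{-2}n)$. Another union bound over $R$ completes the proof. $\square$

The next lemma says that a high point is unlikely to live long enough to produce any particular offspring.

**LEMMA 6.** *Let $\eta>0$ be constant. There is a function $\Lambda:[0,1]^k\to(0,\infty]$, determined by $\mathcal I$, such that whp*

*(a) no high point $x$ is a member for longer than $\Lambda(r(x))$ before time $\sigma$, and*

*(b) for all $1\le d\le n$,*
$$w(d):=\int_{[0,1]^k}\min\{1,\Lambda(u)n^{-d}\}\,du\ \le\ n^{\eta d}\binom nd^{-1}.$$

**Proof.** We construct two functions that satisfy (a) whp. The first satisfies (b) for all $d$ from some constant $d_0$ on, and the second whp for $d<d_0$. Their minimum is $\Lambda$.

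*Competition from offspring.* Let $\Lambda_1(u):=n^{j+2}$ for the least $j\in\{1,\dots,n\}$ with $\binom njv(u)\ge4n$, and $\Lambda_1(u):=\infty$ if there is none. Let $x$ be high, and let $j$ belong to $r(x)$ in this way. By (P4) and (P1), some point at distance $j$ dominates $x$, except with probability $e^{-2n}$. While $x$ is a member, it produces this point at rate at least $n^{-j}/e$. It thus stays longer than $n^{j+2}$ with probability at most $e^{-n^2/e}$. A union bound over $x$ gives (a).

For $0\le j\le d$, the event $\Lambda_1(u)>n^{j+2}$ implies $v(u)<4n/\binom nj$. By (1), it has probability at most $4nM(n^d)/\binom nj$. Moreover,
$$\min\{1,\Lambda_1n^{-d}\}\le\sum_{j=0}^dn^{j+3-d}\,\mathbf 1_{\Lambda_1>n^{j+2}}.$$
Since $n^j/\binom nj$ is non-decreasing in $j$, the integral is at most $4(n+1)n^4M(n^d)/\binom nd$. By Lemma 1(a), $M(n^d)\le n^{\eta d/2+O(1)}$. This gives (b) for $d\ge d_0$.

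*Competition from low points.* By Lemma 1(a), there is a constant $A\ge1$ with $\lambda q(n^A/2)\le n^{-d_0}$. Let $\Lambda_2(u):=\tau_R$ for the least power of two $R\le n^A$ such that one of $U_1,\dots,U_R$ covers $u$, and $\Lambda_2(u):=\infty$ if there is none. Lemma 5 and (P1) give (a).

By Lemma 1(b) and Markov's inequality, whp $U_1,\dots,U_R$ leave volume at most $\lambda q(R)$ uncovered, for each of these $R$. As $\tau_{2R}\le2\tau_R$, the integral for $d<d_0$ is then at most
$$n^{-d}\Big(\tau_1+\sum_R\tau_{2R}\,\lambda q(R)\Big)+\lambda q(n^A/2)=O(n^{-d}\ln^{10}n).$$
This gives (b) for $d<d_0$. $\square$

A *chain* is a sequence $x_1,\dots,x_{m+1}$ of distinct points, $m\ge0$, in which $x_1,\dots,x_m$ are high. With $d_i:=H(x_i,x_{i+1})$, its *length* is $\sum_id_i$ and its *weight* is $\prod_iw(d_i)$. It is *realized* if each $x_{i+1}$ has parent $x_i$ and is created at most $\Lambda(r(x_i))$ after $x_i$.

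Condition on $\mathcal I$ and on the run up to the creation of $x_i$, before $r(x_i)$ is drawn. Then $r(x_i)$ is uniform, and $x_i$ produces $x_{i+1}$ at rate at most $n^{-d_i}$. The requirement on $x_{i+1}$ is therefore met with probability at most $w(d_i)$, and it is decided before a high $x_{i+1}$ receives its vector. By induction, given $\mathcal I$ and the run up to the creation of $x_1$, *a chain is realized with probability at most its weight*.

Let $W_\ell(x,y)$ be the total weight of the chains of length $\ell$ from $x$ to $y$. If $\mathcal I$ satisfies Lemma 6(b), then for $1\le\ell\le n/2$,
$$W_\ell(x,y)\le(2n^\eta)^\ell\min\left\{\binom n{H(x,y)}^{-1},\ \Big(\frac{8\ell}n\Big)^{\ell/2}\right\}.\tag{5}$$

To see this, fix one of the fewer than $2^\ell$ sequences $d_1,\dots,d_m$ with sum $\ell$. Its chains have total weight at most $n^{\eta\ell}\rho$. Here $\rho$ is the probability that a walk from $x$, which flips a uniformly random set of $d_i$ bits in its $i$-th move, ends at $y$. All endpoints at the same distance from $x$ are equally likely, which gives the first bound on $\rho$.

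For the second bound, reveal the $\ell$ flips one at a time. Each is uniform over at least $n/2$ positions. A walk that ends at $y$ is always within distance $\ell$ of $y$, and at least half of its flips reduce the distance. Hence $\rho\le2^\ell(2\ell/n)^{\ell/2}$, which proves (5).

**LEMMA 7.** *Let $0<\varepsilon<1$ be constant, $n\le t\le\exp(n^{1-\varepsilon})$, and $L:=\lceil12\ln t/(\varepsilon\ln n)\rceil$. Whp, the following holds for every $z_j$ with $j>p+h$ that is created within the first $t$ steps and no later than $\sigma$. Its most recent proper ancestor that is not high is a path point $z_i$ with $|i-j|\le2\ln t$. The line of descent from the child of $z_i$ to $z_j$ is a chain of length less than $L$.*

**Proof.** Whp the initial point is low. Whp none of the first $t$ mutations flips more than $\ln t$ bits, since $t/\lceil\ln t\rceil!=o(1)$. Note also that $L\le\ln t$.

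Apply Lemma 6 with $\eta=\varepsilon/8$, and condition on an $\mathcal I$ that satisfies (b). Consider the realized chains that start at a point created in the first $t$ steps, end on the path, and have length between $L$ and $2\ln t$. By (5), their expected number is at most
$$tn\sum_{L\le\ell\le2\ln t}(32\ell n^{2\eta-1})^{\ell/2}\le tn\sum_{\ell\ge L}n^{-\varepsilon\ell/4}\le2nt^{-2}.$$
So whp there is none.

Follow the parents of $z_j$ back to the first point $z$ that is not high. By Lemma 6(a), the chain from the child of $z$ to $z_j$ is realized. If its length were at least $L$, its shortest suffix of length at least $L$ would have length at most $2\ln t$. This has been excluded. Hence $H(z,z_j)\le2\ln t<h$, and $z$ has more than $p$ ones. As $z$ is not high, it lies on the path. $\square$

Below the threshold, too few path points are accepted for such short moves to cross the window.

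**THEOREM 3.** *If $k\ge1$ and $k=(c+o(1))\ln n$ with $0\le c<1$, then whp Global SEMO has $T\ge\exp(n^{\gamma(c)-\varepsilon})$.*

**Proof.** Let $\varepsilon<\gamma$ and $t=\exp(n^{\gamma-\varepsilon})$. Suppose that $T\le t$ and that the conclusion of Lemma 7 holds. The *front* is the largest index of a path point accepted so far. Before time $\sigma$, every advance of the front to an index above $p+h$ is by at most $2\ln t$. Just before $\sigma$, the front exceeds $p+2h$. So it advances at least $h/(2\ln t)=n^{1-\gamma+\varepsilon-o(1)}$ times before $\sigma$.

Call a path point a *record* if no earlier created path point covers it. Each $z_j$ that advances the front before $\sigma$ is a record. Otherwise it would be covered by an earlier *accepted* path point $z_i$, because by (P2) every rejected path point is covered by one accepted before it. Then $i<j$, so $z_i$ dominates $z_j$ by (P3), and $z_j$ is rejected.

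By Lemma 1(b) and (c), the expected number of records is at most
$$1+\sum_{i=1}^{n-1}2q(i)=O(M(n)\ln n)=n^{1-\gamma+o(1)}.$$
By Markov's inequality, whp there are too few records. $\square$

At and above the threshold, we have to add up the waiting times in front of many short obstacles.

**THEOREM 4.** *Let $k=(c+o(1))\ln n$ with $c\ge1$. Let $b\ge0$ be a fixed integer with $b\gamma<1$, and let $a>c$ be a constant with $I(a)<2+b(1-\gamma)$. Then whp Global SEMO has $T>n^a$.*

**Proof.** Let $t=n^a$, and choose $\delta>0$ with $I(a)<2+b(1-\gamma)-3\delta$. Apply Lemma 7 with $\varepsilon=1/2$, so that $L=\lceil24a\rceil$ is constant. Then apply Lemma 6 with $\eta=\delta/(2L)$. Below, weights and realized chains refer to this value of $\eta$.

*There are many barriers.* Put $N:=\lfloor h/(2\ln t)\rfloor$. An index $m$ with $p+2h\le m\le p+3h-b$ is a *barrier* if each of $r(z_{m+1}),\dots,r(z_{m+b})$ is covered by one of $U'_1,\dots,U'_N$. The barriers are determined by $\mathcal I$. Whp their number $B$ satisfies
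$$B\ge n^{1-b\gamma-\delta}.$$
For $b=0$ this is trivial. For $b\ge1$ we have $\gamma<1$, so Lemma 1(d) bounds the volume $Y$ covered by $U'_1,\dots,U'_N$ from below. Given these vectors, each of $\lfloor h/b\rfloor$ disjoint blocks yields a barrier independently with probability $Y^b$. A Chernoff bound gives the claim.

*Few barriers are crossed quickly.* A *leg* from $z_i$ to $z_j$ is a realized chain of length less than $L$ from a child $x$ of $z_i$ to $z_j$. We allow $x=z_j$. The leg is *fast* if $x$ is created at most $\Delta:=n^{b+1-\delta}$ after $z_i$. It *crosses* the barrier $m$ if $i\le m$ and $j>m+b$.

Let $g=j-i>0$ and $d<L$. Classify the points $x$ at distance $d$ from $z_j$ by the number $d'$ of their $d$ differing positions that lie among the $g$ positions where $z_i$ and $z_j$ differ. This gives
$$\sum_{x:\,H(x,z_j)=d}n^{-H(z_i,x)}\le\sum_{d'=0}^d\binom g{d'}n^{d-d'}n^{-(g-d')-(d-d')}\le2^gn^{d-g}.$$
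Condition on an $\mathcal I$ that satisfies Lemma 6(b). By (5), each such $x$ has $\sum_{\ell<L}W_\ell(x,z_j)=O(n^{\eta L-d})$. It is created from $z_i$ within time $\Delta$ of the creation of $z_i$ with probability at most $\Delta n^{-H(z_i,x)}$. The expected number of fast legs from $z_i$ to $z_j$ is therefore $O(\Delta n^{\delta/2}(2/n)^g)$.

Consequently, a given barrier is crossed by a fast leg with probability
$$O\Big(\Delta n^{\delta/2}\sum_{g\ge b+1}g(2/n)^g\Big)=O(n^{-\delta/2}).$$
By Markov's inequality, whp at least $B/2$ barriers are crossed by no fast leg.

*Every barrier must be crossed.* Suppose that all the events above hold and that $T\le t$. Consider a point of the last third that is created before $\sigma$. By repeated use of Lemma 7, it has at least $N$ ancestors in the middle third. So the points with vectors $U'_1,\dots,U'_N$ were created before it. By (P3), for a barrier $m$ none of $z_{m+1},\dots,z_{m+b}$ is accepted before $\sigma$.

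Now follow the ancestors of the point created at time $\sigma$ back to a path point of index at most $p+h$. By Lemmas 7 and 6(a), this line of descent splits into legs, which occupy disjoint time intervals. Every barrier is crossed by one of these legs, and each of them crosses at most $2\ln t$ barriers. So at least $B/(4\ln t)$ of them are not fast, and
$$\sigma\ge\frac{B\Delta}{4\ln t}\ge n^{2+b(1-\gamma)-3\delta}.$$

Let $R$ be the power of two in $(t,2t]$. Then $\tau_R=n^{I(a)+o(1)}<\sigma$. On the event of Lemma 5 with $A=a+1$, more than $t$ points are created before time $\sigma$. This contradicts $T\le t$. $\square$

We can now combine the bounds.

**THEOREM 5.** *Consider Global SEMO with standard mutation on PLATEAU or PLZM with $k=k(n)\ge1$ random objectives. There is a constant $C$ such that whp $T\le n^C$ if and only if*
$$1<\liminf_{n\to\infty}\frac k{\ln n}\le\limsup_{n\to\infty}\frac k{\ln n}<\infty.$$
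*Moreover, the following limits hold in probability.*

*(a) If $k/\ln n\to c\in[0,1)$, then $\ln\ln T/\ln n\to\gamma(c)$.*

*(b) If $k/\ln n\to c\in(1,\infty)$ and $1/\gamma(c)\notin\{2,3,\dots\}$, then $\ln T/\ln n\to\alpha(c)$.*

*(c) If $k/\ln n\to\infty$ and $k\le n/2400$, then $\ln T/k\to1$.*

**Proof.** The upper bounds are Thm. 1. The lower bounds in (a) and (c) are Thms. 3 and 2. For (b), use Thm. 4 with $b=\lfloor1/\gamma\rfloor$ if $1/\gamma$ is not an integer, and with $b=0$ if $\gamma=1$.

For $c=1$ we have $\gamma=0$. Then Thm. 4 applies to every $b$, so whp $T$ exceeds any fixed polynomial. The first claim follows by passing to subsequences on which $k/\ln n$ converges in $[0,\infty]$, since $\alpha$ is bounded on compact subsets of $(1,\infty)$. $\square$

## 6. CONCLUSIONS

On the two problems studied here, the effect of random objectives is governed by their number. As this number grows from zero, PLATEAU is first easy for Global SEMO, then hard, then easy, and finally hard again. The deceptive problem PLZM is easy in the same intermediate range, with the same degree wherever we have determined it. A helpful set of objectives thus need not point towards the optimum. Here it suffices that it makes most points of the path incomparable while keeping the population polynomial.

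Some questions remain. At the values of $c$ with $1/\gamma(c)\in\{2,3,\dots\}$, our upper and lower bounds give different degrees. For $k=(1+o(1))\ln n$ we have only shown that the runtime is superpolynomial. For asymmetric mutation we have proved upper bounds only.
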